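\documentclass[letterpaper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\def\real{\mathbb{R}}
\def\bs{\boldsymbol}
\def\mc{\mathcal}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pend}{\bs p_{\textup{end}}}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the SIS Threshold Theorem under Multi-layer
Population Dispersal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the threshold theorem of Abhishek and Srivastava for
SIS epidemics in which several classes of individuals move among patches, each
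class on its own strongly connected network. For positive infection rates,
non-negative recovery rates and fixed class sizes, the theorem states that the
sign of one spectral abscissa decides whether the disease dies out or every
non-zero infection converges to a unique, stable endemic equilibrium. We bound
the infected fractions by a fixed vector times the solution of a scalar
logistic equation. The bound holds while the population is still moving, and
it gives stability and global convergence on both sides of the threshold,
including the critical case. The endemic equilibrium is found by maximizing a
linear function on a compact set. Beyond basic facts on differential
equations, the proof uses only the Perron--Frobenius theorem and the
convergence of an irreducible Markov chain.
\end{abstract}

\begin{IEEEkeywords}
SIS epidemics, patch models, multi-layer networks, global stability, logistic
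equation
\end{IEEEkeywords}

\section{Introduction}

A basic question about a spreading process is whether it dies out or persists.
For Susceptible-Infected-Susceptible (SIS) dynamics on a fixed, strongly
connected network, Lajmanovich and Yorke~\cite{LY} showed that one eigenvalue
gives the answer. When individuals travel, the sizes of the sub-populations
change, and the epidemic equations have time-varying coefficients.

In this paper, we consider the model of Abhishek and Srivastava~\cite{AS22},
in which each class of individuals travels according to its own Continuous
Time Markov Chain (CTMC). Their main result~\cite[Theorem~2]{AS22} describes
the equilibria and their global stability when every chain is irreducible. Our
aim is to prove all of that result by a short and direct argument.

One existing approach uses quadratic Lyapunov functions. Building
on~\cite{Fall,Khanafer}, the proof in~\cite{AS22} obtains diagonal Lyapunov
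matrices for two Metzler matrices and treats dispersal as the input of an
input-to-state stable cascade. It constructs the endemic equilibrium from
M-matrix theory and Brouwer's theorem, and proves uniqueness separately.
Earlier versions are~\cite{AS20} and, for a single layer,~\cite{AS19}; the
latter uses Barbalat's lemma in place of the cascade.

A second approach freezes the population at its limit. One applies a threshold
theorem for monotone concave flows~\cite{Hirsch,Smith86} to the frozen system,
and returns to the original one through a theorem on triangular or
asymptotically autonomous systems~\cite{Vidyasagar,Thieme}. Yeo~\cite{Yeo},
following~\cite{Bichara}, treats a single-layer model in this way;
see~\cite{GaoRuan,Iggidr} for related patch models. This is the shortest
alternative that we know, but most of its work is done inside the two quoted
theorems. Also, above the threshold the frozen system has two equilibria, so
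one must still exclude convergence to the disease-free one.

The ideas that we use are classical. The closest precursor is~\cite{LY}, which
follows the largest and the smallest ratio of the state to the endemic
equilibrium in the autonomous model. Comparison with multiples of a positive
vector is standard for concave operators and cooperative
systems~\cite{Krasnoselskii,Smith86}, and our comparison step is a case of the
Kamke--M\"uller principle~\cite{Smith95}. Taking an extremal subsolution is
the idea behind Perron's method and Tarski's theorem~\cite{Tarski}; maximal
SIS equilibria are constructed dynamically in~\cite{DDZ}. For autonomous
network models, scalar logistic equations have been used to approximate
solutions near the threshold~\cite{Prasse} and, on undirected graphs, to bound
the mean prevalence at or below it~\cite{Persoons}.

The contributions of this paper are threefold. First, we show that one
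logistic bound, applied directly to the time-varying system, proves both
stability statements. Uniqueness, non-existence and instability then follow
without further estimates. Second, we obtain the endemic equilibrium in a few
lines, with no fixed point theorem. Third, the argument does not need the
standing assumption of~\cite{AS22} that each layer has a patch with positive
recovery rate, and it gives explicit bounds on the endemic equilibrium.

Section~\ref{sec:model} recalls the model and its elementary properties.
Section~\ref{sec:analysis} states and proves the theorem, and
Section~\ref{sec:conclusions} concludes. The Appendix proves a standard fact
on positive linear systems.

\subsection*{Mathematical notation}
Inequalities between vectors or matrices are entrywise. We write
$\bs a > \bs b$ when $\bs a \ge \bs b$ and $\bs a \ne \bs b$, and
$\bs a \gg \bs b$ when every entry of $\bs a - \bs b$ is positive. The vector
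of ones is $\bs 1$. A square matrix is Metzler if its off-diagonal entries are
non-negative. The largest real part of an eigenvalue of $A$ is denoted by
$\mu(A)$.

\section{The SIS Model with Multi-layer Dispersal}\label{sec:model}

There are $n$ patches and $m$ classes. Patch $i$ holds $x_i^\alpha>0$
individuals of class $\alpha$, of whom a fraction $p_i^\alpha$ is infected.
Their infection and recovery rates are $\beta_i^\alpha>0$ and
$\delta_i^\alpha\ge 0$. Class $\alpha$ moves from $i$ to $j\ne i$ at rate
$q_{ij}^\alpha\ge0$, and $Q^\alpha$ is the generator with these rates.

\begin{assumption}[\bit{Strong connectivity}]\label{ass:connected}
Each generator $Q^\alpha$, $\alpha\in\until{m}$, is irreducible.
\end{assumption}

Stack the variables into $\bs p,\bs x\in\real^{nm}$, and let $B$ and $D$ be
the diagonal matrices of infection and recovery rates. Define the matrices
$F(\bs x)$ and $L(\bs x)$ by
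\begin{align*}
(F(\bs x)\bs p)_i^\alpha
  &= \frac{\sum_\sigma x_i^\sigma p_i^\sigma}{\sum_\sigma x_i^\sigma},\\
(L(\bs x)\bs p)_i^\alpha
  &= \sum_{j\ne i} q_{ji}^\alpha\frac{x_j^\alpha}{x_i^\alpha}
     (p_i^\alpha-p_j^\alpha),
\end{align*}
and put $G(\bs x)=BF(\bs x)$ and $J(\bs x)=G(\bs x)-D-L(\bs x)$. The model
of~\cite{AS22} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot{\bs p} &= \Phi(\bs p,\bs x)
  := J(\bs x)\bs p-\diag(\bs p)G(\bs x)\bs p, \label{eq:p}\\
\dot{\bs x}^\alpha &= (Q^\alpha)^\top\bs x^\alpha. \label{eq:x}
\end{align}
\end{subequations}
The class sizes $N^\alpha=\bs 1^\top\bs x^\alpha$ are conserved, so we fix
them, as in~\cite{AS22}. Equilibria and stability refer to the state space
$[0,1]^{nm}\times\mc X$, where
\[
\mc X=\{\bs x\gg\bs 0 \mid \bs 1^\top\bs x^\alpha=N^\alpha
\text{ for all }\alpha\}.
\]

From now on, single indices $k,l$ stand for pairs $(i,\alpha)$. We record
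three facts that hold under Assumption~\ref{ass:connected}.

\smallskip\noindent
\textbf{(F1)} The matrix $G(\bs x)$ is non-negative and
$G(\bs x)\bs 1=B\bs 1$. The matrix $-L(\bs x)$ is Metzler and
$L(\bs x)\bs 1=\bs 0$. Both are continuous in $\bs x$. These properties are
immediate from the definitions.

\smallskip\noindent
\textbf{(F2)} The matrix $J(\bs x)$ is Metzler and irreducible, and the signs
of its off-diagonal entries do not depend on $\bs x$. Indeed, $L$ connects the
patches within each layer, and $G$ connects the layers within each patch. By
the Perron--Frobenius theorem~\cite{Bullo}, $\mu(J(\bs x))$ is therefore an
eigenvalue of $J(\bs x)$ with an eigenvector $\gg\bs 0$.

\smallskip\noindent
\textbf{(F3)} Solutions of~\eqref{eq:x} starting in $\mc X$ stay in $\mc X$
and converge to its unique equilibrium $\bs\pi\in\mc X$. This is the
convergence theorem for finite irreducible CTMCs~\cite{Norris}. Moreover,
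$\|\bs x(t)-\bs\pi\|_1$ is non-increasing, because the matrices
$e^{tQ^\alpha}$ are stochastic.

\smallskip
We also use the following standard lemma, proved in the Appendix.

\begin{lemma}[\bit{Positive linear systems}]\label{lem:positive}
Let $A(t)$ be continuous and Metzler on $[t_0,t_1]$, and let $\bs z$ be a
$C^1$ function with $\dot{\bs z}\ge A(t)\bs z$ and $\bs z(t_0)\ge\bs 0$. Then
$\bs z(t)\ge\bs 0$ on $[t_0,t_1]$. If, in addition, $\bs z(t_0)>\bs 0$ and
$A(t)$ is irreducible with off-diagonal signs independent of $t$, then
$\bs z(t)\gg\bs 0$ on $(t_0,t_1]$.
\end{lemma}

\section{Analysis of the SIS Model with Multi-layer Dispersal}
\label{sec:analysis}

Write $F^*=F(\bs\pi)$, $L^*=L(\bs\pi)$ and
\[
\mu^*=\mu(J(\bs\pi))=\mu(BF^*-D-L^*).
\]
An equilibrium is called endemic if $\bs p\ne\bs 0$. The following is
\cite[Theorem~2]{AS22}, together with the uniqueness statement from the
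appendix of that paper.

\begin{theorem}[\bit{Equilibria and their stability}]\label{thm:main}
Consider~\eqref{eq:model} under Assumption~\ref{ass:connected}, with
$\beta_k>0$ and $\delta_k\ge0$ for all $k$, and with $\bs x(0)\in\mc X$. Then
\begin{enumerate}
\item a solution with $\bs p(0)\in[0,1]^{nm}$ exists and satisfies
$\bs p(t)\in[0,1]^{nm}$ for all $t\ge0$; if also $\bs p(0)\ne\bs 0$, then
$\bs p(t)\gg\bs 0$ for all $t>0$;
\item the disease-free state $(\bs 0,\bs\pi)$ is an equilibrium;
\item an endemic equilibrium exists exactly when $\mu^*>0$; it is then unique
and has the form $(\pend,\bs\pi)$ with $\pend\gg\bs 0$;
\item $(\bs 0,\bs\pi)$ is globally asymptotically stable if $\mu^*\le0$, and
unstable if $\mu^*>0$;
\item if $\mu^*>0$, then $(\pend,\bs\pi)$ is asymptotically stable, and its
region of attraction is $([0,1]^{nm}\setminus\{\bs 0\})\times\mc X$.
\end{enumerate}
\end{theorem}

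\begin{proof}
The proof rests on two identities. Suppressing $\bs x$, the first is
\begin{equation}\label{eq:difference}
\Phi(\bs a)-\Phi(\bs b)=M(\bs a,\bs b)(\bs a-\bs b),
\end{equation}
where $M(\bs a,\bs b)=J-\diag(\bs b)G-\diag(G\bs a)$. The off-diagonal entries
of this matrix are $(1-b_k)G_{kl}-L_{kl}$. Hence $M(\bs a,\bs b)$ is Metzler
whenever $\bs b\le\bs 1$, for every $\bs a\in\real^{nm}$.

The second identity says that $\Phi$ is logistic along rays. Given a vector
$\bs w\gg\bs 0$, define
\[
g_k(\bs x)=(G(\bs x)\bs w)_k,\qquad
c_k(\bs x)=\frac{(J(\bs x)\bs w)_k}{w_k\,g_k(\bs x)}.
\]
By (F1), $g_k(\bs x)\ge\gamma:=(\min_l\beta_l)(\min_l w_l)>0$, and $c_k$ is
continuous. For every scalar $r$,
\begin{equation}\label{eq:ray}
\Phi_k(r\bs w,\bs x)=w_k\,g_k(\bs x)\;r\,\big(c_k(\bs x)-r\big).
\end{equation}
Thus $c_k$ acts as a carrying capacity. We will make two choices of $\bs w$.
\begin{itemize}
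\item By (F2), there is $\bs v\gg\bs 0$ with $J(\bs\pi)\bs v=\mu^*\bs v$. For
$\bs w=\bs v$, every $c_k(\bs\pi)=\mu^*/g_k(\bs\pi)$ has the sign of $\mu^*$.
\item If $\bs w\gg\bs 0$ and $\Phi(\bs w,\bs\pi)=\bs 0$, then every
$c_k(\bs\pi)$ equals $1$, by~\eqref{eq:ray} with $r=1$.
\end{itemize}

\smallskip\noindent\textbf{Invariance and positivity:}
We have $\Phi(\bs 0)=\bs 0$, which gives (ii), and $\Phi(\bs 1)=-D\bs 1$.
By~\eqref{eq:difference}, as long as the solution exists,
\[
\dot{\bs p}=M(\bs p,\bs 0)\bs p,\qquad
\tfrac{d}{dt}(\bs 1-\bs p)=M(\bs p,\bs 1)(\bs 1-\bs p)+D\bs 1.
\]
Both matrices are Metzler, so Lemma~\ref{lem:positive} gives
$\bs 0\le\bs p(t)\le\bs 1$. In particular, the solution exists for all
$t\ge0$. Since $M(\bs p,\bs 0)$ and $J$ have the same off-diagonal entries,
(F2) and the second part of Lemma~\ref{lem:positive} complete the proof of
(i).

\smallskip\noindent\textbf{Existence of an endemic equilibrium:}
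Let $\mu^*>0$. By~\eqref{eq:ray} with $\bs w=\bs v$, the compact set
\[
S=\{\bs p \mid \theta\bs v\le\bs p\le\bs 1,\
\Phi(\bs p,\bs\pi)\ge\bs 0\}
\]
contains $\theta\bs v$ if $\theta>0$ is small. Fix such a $\theta$, and let
$\bs p$ maximize $\bs 1^\top\bs p$ on $S$. Suppose that
$\Phi_k(\bs p,\bs\pi)>0$ for some $k$. Then $p_k<1$, since $p_k=1$ would give
$\Phi_k=-\delta_k-(L^*\bs p)_k\le0$. Increase $p_k$ slightly. By continuity
$\Phi_k$ stays positive, and by~\eqref{eq:difference} no other $\Phi_l$
decreases. The new point lies in $S$ and has a larger sum, a contradiction.
Hence $\Phi(\bs p,\bs\pi)=\bs 0$, and we set $\pend=\bs p\gg\bs 0$.

Both stability statements will follow from the next lemma.

\begin{lemma}[\bit{Logistic bounds}]\label{lem:logistic}
Fix $\bs w\gg\bs 0$, $c>0$, $T\ge0$, and a solution of~\eqref{eq:model} in the
state space. Let $r$ solve $\dot r=\gamma r(c-r)$ for $t\ge T$, with the
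initial value specified below.
\begin{enumerate}
\item[(a)] If $c_k(\bs x(t))\le c$ for all $k$ and $t\ge T$, take
$r(T)=\max\{c,\max_k p_k(T)/w_k\}$. Then $\bs p(t)\le r(t)\bs w$ for $t\ge T$.
\item[(b)] If $c_k(\bs x(t))\ge c$ for all $k$ and $t\ge T$, and
$\bs p(T)\gg\bs 0$, take $r(T)=\min\{c,\min_k p_k(T)/w_k\}$. Then
$\bs p(t)\ge r(t)\bs w$ for $t\ge T$.
\end{enumerate}
In both cases $r(t)\to c$, and $r\equiv c$ if $r(T)=c$.
\end{lemma}

\begin{proof}
Since $r(T)>0$, the logistic solution $r$ converges monotonically to $c$. Put
$\bs z=r\bs w-\bs p$. By~\eqref{eq:difference},
\[
\dot{\bs z}=M(r\bs w,\bs p)\bs z+\bs h,\qquad
\bs h=\dot r\bs w-\Phi(r\bs w,\bs x),
\]
and the matrix is Metzler because $\bs p\le\bs 1$. By~\eqref{eq:ray},
\[
h_k=w_k\,r\,\big[(g_k-\gamma)(r-c)+g_k(c-c_k)\big].
\]
In case (a), $r\ge c\ge c_k$, so $\bs h\ge\bs 0$; also $\bs z(T)\ge\bs 0$. In
case (b), $0<r\le c\le c_k$, so $\bs h\le\bs 0$; also $\bs z(T)\le\bs 0$.
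Apply Lemma~\ref{lem:positive} to $\bs z$ or to $-\bs z$, respectively.
\end{proof}

Given $\bs w\gg\bs 0$ and $\epsilon\in(0,1)$, choose $\eta\in(0,\epsilon)$ so
small that $|c_k(\bs x)-c_k(\bs\pi)|\le\epsilon$ for all $k$ and all $\bs x$
in
\[
U_\epsilon=\{\bs x\in\mc X \mid \|\bs x-\bs\pi\|_1\le\eta\}.
\]
By (F3), $U_\epsilon$ is positively invariant, and every $\bs x(t)$ lies in it
from some time $T>0$ on.

\smallskip\noindent\textbf{Stability of the disease-free equilibrium:}
Let $\mu^*\le0$ and take $\bs w=\bs v$. Then $c_k\le\epsilon$ on $U_\epsilon$.
Lemma~\ref{lem:logistic}(a) with $c=\epsilon$ gives
$\limsup_{t\to\infty}p_k(t)/v_k\le\epsilon$ for every solution. Since
$\epsilon$ is arbitrary, $\bs p(t)\to\bs 0$. With $T=0$, the same lemma shows
that the conditions
\[
\bs 0\le\bs p\le\epsilon\bs v,\qquad \bs x\in U_\epsilon
\]
hold for all $t\ge0$ if they hold initially. They define arbitrarily small
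neighborhoods of $(\bs 0,\bs\pi)$ in the state space, so this equilibrium is
stable.

\smallskip\noindent\textbf{Stability of the endemic equilibrium:}
Let $\mu^*>0$ and take $\bs w=\pend$. Then $1-\epsilon\le c_k\le1+\epsilon$ on
$U_\epsilon$. If $\bs p(0)\ne\bs 0$, then $\bs p(T)\gg\bs 0$ by (i), and the
two parts of Lemma~\ref{lem:logistic} with $c=1\pm\epsilon$ give
\[
1-\epsilon\le\liminf_{t\to\infty}\frac{p_k(t)}{w_k}
\le\limsup_{t\to\infty}\frac{p_k(t)}{w_k}\le1+\epsilon.
\]
Hence $\bs p(t)\to\pend$. With $T=0$, the lemma shows that the conditions
\[
(1-\epsilon)\pend\le\bs p\le(1+\epsilon)\pend,\qquad \bs x\in U_\epsilon
\]
hold for all $t\ge0$ if they hold initially, which proves stability. Since
$\bs p(0)=\bs 0$ implies $\bs p\equiv\bs 0$, statement (v) follows.

It remains to complete (iii) and (iv). An endemic equilibrium is a constant
solution with $\bs p\ne\bs 0$. By the convergence just proved, there is none
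if $\mu^*\le0$, and it equals $(\pend,\bs\pi)$ if $\mu^*>0$. In the latter
case, solutions starting arbitrarily close to $(\bs 0,\bs\pi)$ converge to
$(\pend,\bs\pi)$, so $(\bs 0,\bs\pi)$ is unstable.
\end{proof}

\begin{remark}[\bit{Comparison with earlier proofs}]
An input-to-state estimate treats the effect of $\bs x-\bs\pi$ as an additive
disturbance. Such a disturbance can dominate the growth of a small infection,
so a neighborhood of $\bs p=\bs 0$ needs separate attention.
In~\eqref{eq:ray}, dispersal changes only the carrying capacities and the
positive rates $g_k$. The factor $r$ is untouched, and the lower bound holds
however small $\bs p(T)\gg\bs 0$ is. No persistence theorem or limit system is
therefore needed. The critical case $\mu^*=0$ needs no separate treatment
either, since the proof uses only $c_k(\bs\pi)<\epsilon$.
\end{remark}

\begin{corollary}[\bit{Bounds on the endemic equilibrium}]\label{cor:bounds}
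Under the hypotheses of Theorem~\ref{thm:main}, let $\mu^*>0$. Then, for every
$\bs w\gg\bs 0$,
\[
\big(\min_k c_k(\bs\pi)\big)\bs w\le\pend\le
\big(\max_k c_k(\bs\pi)\big)\bs w.
\]
In particular,
\begin{gather*}
\frac{\mu^*\bs v}{\max_k(BF^*\bs v)_k}\le\pend\le
\frac{\mu^*\bs v}{\min_k(BF^*\bs v)_k},\\
\Big(1-\max_k\frac{\delta_k}{\beta_k}\Big)\bs 1\le\pend\le
\Big(1-\min_k\frac{\delta_k}{\beta_k}\Big)\bs 1.
\end{gather*}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:logistic} to the constant solution $(\pend,\bs\pi)$ and
let $t\to\infty$. Part (a) gives $\pend\le c\bs w$ for every positive
$c\ge\max_k c_k(\bs\pi)$. As $\pend\gg\bs 0$, this maximum is positive, and
the upper bound follows. The lower bound is trivial if
$\min_k c_k(\bs\pi)\le0$, and follows from part (b) otherwise. The special
cases are $\bs w=\bs v$ and $\bs w=\bs 1$; in the latter,
$c_k=1-\delta_k/\beta_k$ by (F1).
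\end{proof}

\begin{remark}
The last bound in Corollary~\ref{cor:bounds} does not involve the dispersal
rates. For a single layer, estimates of the prevalence in each patch were
obtained earlier by Gao and Lou~\cite{GaoLou}.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusions}

We reproved the threshold theorem for the SIS model with dispersal on strongly
connected layers. A maximization over subsolutions gave the endemic
equilibrium. One logistic bound, taken along a Perron vector at or below the
threshold and along the endemic equilibrium above it, gave the global
dynamics.

We have not treated the extension in~\cite{AS22} to layers that are not
strongly connected, where some sub-populations vanish in the limit. Another
natural question is how far the argument extends when the dispersal rates
depend on infection status, so that $\bs x$ no longer evolves independently of
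$\bs p$.

\appendix

\subsection{Proof of Lemma~\ref{lem:positive}: Positive linear systems}

Replacing $\bs z$ by $e^{\kappa t}\bs z$ and $A$ by $A+\kappa I$ for a large
$\kappa$, we may assume that $A(t)\ge0$ on $[t_0,t_1]$. Put
$\bs h=\dot{\bs z}-A\bs z\ge\bs 0$. The Picard iterates for the linear
equation $\dot{\bs z}=A\bs z+\bs h$, started from $\bs z(t_0)$, are
non-negative, and hence so is their limit $\bs z$.

For the second claim, let $A_0$ be the entrywise minimum of $A(t)$ over
$[t_0,t_1]$. By continuity and the fixed sign pattern, $A_0$ is non-negative
and irreducible, so every entry of $e^{sA_0}$ is positive for $s>0$. Since
$\dot{\bs z}\ge A_0\bs z$, variation of constants gives
$\bs z(t)\ge e^{(t-t_0)A_0}\bs z(t_0)\gg\bs 0$ for $t>t_0$. \qed

\end{document}
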